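\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Price}{\mathsf{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\tb}{\bar\theta}
\newcommand{\ts}{\theta^\star}
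\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cen}{cen}

\title{Near-Minimax Learning in Linear Stackelberg Games:\\ One Formula and One Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated Stackelberg games in which the follower knows the utilities and best-responds, while the leader has to learn. Even with linear utilities, the optimal regret ranges from constant to nearly linear as the game varies. Zhao, Zhu, Jiao and Jordan asked for a general way to combine responses with rewards, or a proof that there is none. We answer this question for linear utilities over a convex parameter set, in both cooperative and general-sum games. When responses are observed, a one-round ratio of regret to information determines the minimax regret of each game, up to a factor polynomial in the dimension, the number of bits of precision and $\log T$. This holds at all rates, including those below $\sqrt T$. A single algorithm attains the bound, and on finite games it runs in polynomial time. When responses are hidden or very noisy, no polynomial-time algorithm comes within a factor $T^{1-c}$ of the minimax regret for any $c>0$, unless $\mathsf{NP}=\mathsf{RP}$.
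\end{abstract}

\section{Introduction}

A learning agent often acts alongside a partner who knows more than it does. A robot works with an experienced operator, and a platform makes offers to users who know their own preferences. The partner's reactions reveal something about the world. They also decide which outcomes the learner gets to see.

\citet{zhao} modeled this situation as a repeated Stackelberg game with an omniscient follower. In round $t$ the leader plays $a_t$ and the follower answers with a best response $b_t$. The leader observes this response and a noisy reward, whose mean in the linear case is $\ts\cdot\phi(a_t,b_t)$ for an unknown $\ts\in\R^d$. Their examples show three very different behaviors.
\begin{enumerate}
\item \textbf{The follower hides information.} An expert who repairs every poor action makes all poor actions look alike. Learning then takes time exponential in $d$, which they call the curse of expertise.
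\item \textbf{The follower supplies information.} A leader who can imitate the expert has regret far below the $\sqrt T$ of a linear bandit.
\item \textbf{Optimism fails.} The only action that draws an informative response may be one that is known to be suboptimal.
\end{enumerate}
Each example has its own algorithm and analysis. The paper closes by asking for a general design that combines the two kinds of observation, or a proof that none exists, and for a unified sharp analysis. A worst-case rate over all feature maps cannot answer this, since it reflects only the first behavior. We therefore ask for the minimax regret of each given game, and for one algorithm that attains it.

\subsection{Main results}

We allow the follower to have their own linear utility, so the game may be general-sum. Let $\cR^*(T)$ be the minimax regret of the given game. We define a number $\Price(T)$, the \emph{price} of the game, by a one-round problem. An adversary writes a parameter, in many different ways, as an average of two alternatives. The leader then picks one action to minimize the ratio of regret to information about these alternatives.

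\begin{theorem}[Characterization, informal]
If responses are observed, then $\cR^*(T)+1$ and $\Price(T)+1$ agree up to a factor polynomial in $d$, $\log T$ and the precision of the game.
\end{theorem}

For a finite game, the precision is the bit length of its entries plus $\log(|\cA||\cB|)$. The theorem also covers cooperative games on the unit ball with arbitrary action sets and arbitrary features, when the follower may play any $\eta$-best response. There the precision is $\log(1/\eta)$. Some dependence on precision is necessary (Example~\ref{ex:search}).

\begin{theorem}[A general design, informal]
One polynomial-time algorithm has regret within such a factor of $\cR^*(T)+1$ on every finite linear Stackelberg game with observed responses.
\end{theorem}

The algorithm is given only the description of the game. It does not compute $\Price(T)$ or discretize the parameter space. It does rely on seeing the responses, and this is unavoidable.

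\begin{theorem}[No efficient design without responses, informal]
Suppose responses are hidden or very noisy. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm is within a factor $\mathrm{poly}(d)\,T^{1-c}$ of the minimax regret, even in cooperative games with nine follower actions.
\end{theorem}

\subsection{Related work}

\paragraph{Learning in Stackelberg games.}
For linear cooperative games, \citet{zhao} prove worst-case bounds $\Omega(T^{(d-4)/(d-2)})$ and $\bO(T^{(d+1)/(d+2)})$, the first through the ReLU bandit of \citet{dong}. Learning a general-sum commitment from best responses takes exponentially many queries in the worst case \citep{letchford,peng,bacchiocchi}, but polynomially many in security games \citep{blum,haghtalab}. The last of these works uses centroid cuts, as we do. Recent papers treat unknown follower types \citep{bollini} and informed partners who also learn \citep{assist}. All of these bound the worst case over a family of games. \citet{balcan} give a Littlestone-type characterization for a different problem, in which contexts predict the follower's type.

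\paragraph{General complexity measures.}
The closest general theory is that of the decision-estimation coefficient \citep{foster21,foster23}. It applies to far more models than ours, and its upper and lower bounds differ by the complexity of estimating the model. Three things keep it from settling the present question. Best responses are discontinuous in the parameter, so the usual covering bounds on the estimation complexity can be infinite. Its bounds do not resolve regret below order $\sqrt T$. Finally, its generic algorithm works with mixtures over a cover of the model class, which here has size exponential in $d$.

\paragraph{Techniques.}
Minimizing a ratio of regret to information is the principle of information-directed sampling \citep{russo,kirschner} and is related to the program of \citet{graves}. \citet{lattimore} shows that such a ratio determines the regret exponent in finite-action partial monitoring. Testing a central hypothesis, so that any refutation removes much of the version space, is the idea behind certificate bounds in exact learning \citep{hegedus,hellerstein}. Our reweighting of alternatives is in the spirit of \citet{clarkson}. \citet{brukhim} exhibit bandit classes that are statistically easy and computationally hard. Our reduction obtains such a gap inside linear cooperative games, using prefix pruning in the style of \citet{ogiwara}.

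\section{Formulation}\label{sec:form}

A game has action sets $\cA$ and $\cB$, a compact convex set $\Theta\subseteq\B^d$, and feature maps $\phi,\psi:\cA\times\cB\to\B^d$. Under $\theta\in\Theta$, the leader's mean reward is $\theta\cdot\phi(a,b)$ and the follower's utility is $\theta\cdot\psi(a,b)$. Known terms, or separate parameters for the two players, are obtained by adding coordinates. The game is \emph{cooperative} if $\psi=\phi$.

The follower's behavior is described by \emph{regions} $C(a,b)\subseteq\Theta$. The response $b$ to $a$ is \emph{admissible} under $\theta$ if $\theta\in C(a,b)$. We require only that the regions are convex and that $\bigcup_bC(a,b)=\Theta$ for every $a$. The main example is
\begin{equation}\label{eq:region}
C_\eta(a,b)=\{\theta\in\Theta:\ \theta\cdot\psi(a,b)\ge\theta\cdot\psi(a,b')-\eta\ \text{ for all }b'\in\cB\}.
\end{equation}
The case $\eta=0$ is the omniscient follower of \citet{zhao}, with arbitrary tie-breaking. For finite $\cB$, ties may instead be broken by a fixed order, possibly after first being broken for or against the leader. These \emph{deterministic rules} are given by lexicographic inequalities, so their regions are also convex.

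The leader knows the game but not $\ts\in\Theta$. In round $t\le T$, where $T\ge2$, the leader plays $a_t$. The follower picks any response $b_t$ admissible under $\ts$, possibly depending on the history. Write $x_t=\phi(a_t,b_t)$. The leader observes $b_t$ and $r_t=\ts\cdot x_t+\sigma z_t$, where $\sigma>0$ and $z_t$ is a fresh standard normal variable. Noisy observation of $b_t$ is treated in Section~\ref{sec:noisy}. Define
\[
v(\theta)=\sup\{\theta\cdot\phi(a,b):\theta\in C(a,b)\},\qquad
\cR(T)=\E\sum_{t=1}^T\big(v(\ts)-\ts\cdot x_t\big).
\]
In cooperative games and under deterministic rules, $v$ is the usual Stackelberg value. Every summand lies in $[0,2]$. The minimax regret $\cR^*(T)$ is the infimum over leaders of the supremum of $\cR(T)$ over $\ts$ and followers. For uncountable action sets, all strategies and selections are assumed measurable.

\paragraph{Notations.}
$\B^d$ is the Euclidean unit ball and $\|x\|_G^2=x^\top Gx$. The volume $\vol(K)$ and centroid $\cen(K)$ of a bounded convex set are taken in its affine hull. A \emph{relative ball} of $K$ is a ball of that affine hull. A single point has volume $1$ and counts as a relative ball of any radius. The symbols $\lesssim$ and $\bO$ hide absolute constants.

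\paragraph{Precision.}
The upper bound depends logarithmically on two parameters.

\begin{assumption}\label{as}
There are $\gamma\in(0,1]$ and a finite set $\cZ$ with the following properties.
\begin{enumerate}
\item[(a)] The set $\Theta$ and every nonempty finite intersection of regions contain a relative ball of radius $\gamma$.
\item[(b)] Each element of $\cZ$, called a \emph{target}, is a pair $(D,x)$, where $D$ is $\Theta$ or a region, $x\in\B^d$, and $\theta\cdot x\le v(\theta)$ on $D$. Each $\theta\in\Theta$ has a target with $\theta\in D$ and $\theta\cdot x\ge v(\theta)-1/T$.
\end{enumerate}
\end{assumption}

Throughout, we set
\[
H=T(1+\sigma^{-2}),\qquad \kappa=d\log(dH/\gamma)+\log|\cZ|.
\]
An \emph{$L$-bit game} has finite action sets, a polytope $\Theta$ given by inequalities, and a follower who uses $C_0$ or a deterministic rule. The coefficients of the inequalities and the coordinates of $\phi$ and $\psi$ are multiples of $2^{-L}$ in $[-1,1]$.

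\begin{proposition}\label{prop:prec}
Assumption~\ref{as} holds in the following cases.
\begin{enumerate}
\item[(i)] Every $L$-bit game, with $\log(1/\gamma)=\bO(d(L+\log d))$ and $|\cZ|\le|\cA||\cB|$.
\item[(ii)] Every cooperative game with $\Theta=\B^d$ and regions $C_\eta$, $0<\eta\le1$, with $\gamma=\eta/2$ and $|\cZ|\le(1+4T)^d$. Here $\cA$, $\cB$ and $\phi$ are arbitrary.
\end{enumerate}
\end{proposition}

\section{The minimax regret of a given game}\label{sec:price}

A \emph{split} of $\tb\in\Theta$ is a triple $(\theta^+,\theta^-,\lambda)\in\Theta^2\times[0,1]$ with $\tb=\lambda\theta^++(1-\lambda)\theta^-$. Its \emph{value} is $\lambda v(\theta^+)+(1-\lambda)v(\theta^-)$. A pair $(a,b)$ \emph{exposes} the split if $\theta^+$ or $\theta^-$ lies outside $C(a,b)$.

\begin{definition}
A \emph{decoy} $(\tb,\ell,\nu)$ consists of a point $\tb\in\Theta$, a number $\ell$, and a finitely supported distribution $\nu$ on splits of $\tb$ of value at least $\ell$. The \emph{information} of a pair $(a,b)$ is
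\begin{equation}\label{eq:info}
I(a,b)=\nu\big((a,b)\text{ exposes the split}\big)+\sigma^{-2}\,\E_\nu\big[((\theta^+-\theta^-)\cdot\phi(a,b))^2\big].
\end{equation}
The \emph{price} of the decoy is
\begin{equation}\label{eq:price}
\inf_{a\in\cA}\ \sup_{b:\ \tb\in C(a,b)}\ \frac{\ell-\tb\cdot\phi(a,b)}{I(a,b)+1/T}.
\end{equation}
The price $\Price(T)$ of the game is the supremum of \eqref{eq:price} over all decoys.
\end{definition}

We call the numerator of \eqref{eq:price} the \emph{cost}. It is at most $2$, and it bounds from below the average regret of $(a,b)$ at the two ends of each split. The two terms of \eqref{eq:info} measure what the response and the reward reveal. The \emph{trivial decoy} at $\tb$ has $\theta^\pm=\tb$ and $\ell=v(\tb)$. It shows that $\Price(T)\ge0$.

\subsection{Matching lower and upper bounds}

\begin{theorem}\label{thm:lower}
In every game, $\Price(T)\le\max\{16,\ 72\,\cR^*(T)\}$.
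\end{theorem}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, for every $\ts$ and every follower, Algorithm~\ref{alg} achieves
\[
\cR(T)\lesssim d^2\kappa^2\log T\cdot(\Price(T)+1).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}. Together they give
\[
\Price(T)+1\ \lesssim\ \cR^*(T)+1\ \lesssim\ d^2\kappa^2\log T\cdot(\Price(T)+1).
\]
There is no additive $\sqrt T$ term and no growth condition on $\Price$. In the setting of Proposition~\ref{prop:prec}(ii), the two sides differ by $d^4$ times logarithmic factors.

\begin{remark}[Exact followers with infinitely many actions]\label{rem:exact}
Such games may violate Assumption~\ref{as}(a). In the cooperative case one can still run the algorithm with the regions $C_\eta$ and the targets of Proposition~\ref{prop:prec}(ii), for any convex $\Theta$ containing a relative ball of radius $r\le 1$. Against an exact follower, every observed region contains $\ts+\frac\eta4(\Theta-\ts)$. With these targets the proof uses (a) only for intersections of observed regions, so it applies with $\gamma=\eta r/4$. The algorithm then competes with every leader that tolerates $\eta$-best responses.
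\end{remark}

\subsection{Examples}

\begin{example}[Curse of expertise]\label{ex:relu}
Let $d\ge4$, $\cA=\B^{d-1}$, $\cB=\{0,1\}$ and $\psi=\phi=((1-b)a,b)$, with regions $C_0$. Let $\theta=(u,1-\Delta)/\sqrt2$ with $u\in\B^{d-1}$. There are $N$ unit vectors $u_i$ with disjoint caps $\{a:u_i\cdot a>1-\Delta\}$, where $N$ is of order $\Delta^{-(d-2)/2}$ for fixed $d$. Split $u=0$ into $\pm u_i$ for a uniform $i$, with $\ell=1/\sqrt2$. Every action has cost $\Delta/\sqrt2$, exposes at most two splits, and gives no reward information. Taking $N$ of order $T$ gives a price of order $T^{(d-4)/(d-2)}$, the lower bound of \citet{zhao}.
\end{example}

\begin{example}[Imitation]
Let $\cA$ and $\cB$ be the unit sphere, $\Theta=\B^d$ and $\psi=\phi=(a+b)/2$, with regions $C_0$. Each region is a radius of the ball, so $\gamma=1/2$, and $v(\theta)=\|\theta\|$ is linear on it. Given a decoy, play the direction of $\tb$, or any action if $\tb=0$. If some split is not exposed, the cost is at most $0$. Otherwise $I\ge1$. Hence $\Price(T)\le1$, and the algorithm has polylogarithmic regret.
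\end{example}

The distribution $\nu$ is essential. Comparing two parameters at a time can never detect the curse of expertise.

\begin{proposition}\label{prop:single}
In a cooperative game with regions $C_0$ in which optimal actions exist, a decoy with $N$ splits has price at most $N\max\{2,\sigma\sqrt T\}$.
\end{proposition}

The price can also be bounded from above without designing an algorithm. Consider a finite game with a deterministic rule $b_\theta(a)$. Say that $S\subseteq\cA$ \emph{certifies} $\tb$ if every $\theta$ with $b_\theta=b_{\tb}$ on $S$ satisfies $v(\theta)\le\max_a\theta\cdot\phi(a,b_{\tb}(a))$. In words, the responses on $S$ rule out a better hidden outcome.

\begin{proposition}\label{prop:cert}
If every parameter is certified by at most $k$ actions, then $\Price(T)\le\max\{4k,\sigma\sqrt{2dT}\}$.
\end{proposition}

So a game in which a correct guess is easy to check is also easy to learn. In zero-sum games, for instance, the empty set certifies every parameter.

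\begin{example}[Precision matters]\label{ex:search}
Let $\theta=(u,1)/2$ with $u\in[0,1]$. The leader names a dyadic interval $[l,r]$ of length $2^{-L}$. The follower answers ``in'', ``left'' or ``right'', with utilities proportional to $0$, $l-u$ and $u-r$, and prefers ``in'' at ties. The mean reward is $1/2$ for ``in'' and $0$ otherwise. Since $v$ is constant, $\Price(T)=0$. But within $t$ rounds a deterministic leader finds fewer than $2^t$ of the $2^L$ midpoints. Hence $\cR^*(T)\ge\min\{T,L-1\}/4$.
\end{example}

\section{A general algorithm with side observations}\label{sec:alg}

\subsection{Algorithm description}

As in \citet{zhao}, we intersect a response-based confidence set with a reward-based one. We replace optimism by a different rule for choosing actions.

\paragraph{Confidence sets.}
The response-based set $Q$ is the intersection of $\Theta$ with all regions observed so far. For rewards, let
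\[
G_t=\mathrm{Id}+\sigma^{-2}\sum_{i<t}x_ix_i^\top,\qquad
\hat\theta_t=\sigma^{-2}G_t^{-1}\sum_{i<t}r_ix_i,\qquad
\beta=1+\sqrt{d\log H+2\log T},
\]
and
\[
E_t=\{\theta\in\R^d:\ |(\theta-\hat\theta_t)\cdot x|\le w_t(x)\ \text{ for all }x\in\phi(\cA\times\cB)\}.
\]
Here $w_t(x)$ is any number between $2\beta\|x\|_{G_t^{-1}}$ and $3\beta\|x\|_{G_t^{-1}}$, which leaves room for rounding.

\paragraph{Centers.}
For a nonempty bounded convex set $K$ with closure $\overline K$, put
\[
K^\diamond=(\overline K-\overline K)/(16d).
\]
A \emph{center} of $K$ is any point of $\cen(K)+K^\diamond$. A \emph{deep point} is any point of $\cen(K)+2K^\diamond$. Deep points lie in $K$, and cutting one off removes a fifth of the volume (Lemma~\ref{lem:deep}).

\paragraph{Choice of actions.}
To \emph{play against} a decoy is to play an action whose inner supremum in \eqref{eq:price} is within $1$ of the infimum. A \emph{greedy round} is a play against the trivial decoy at the current guess $\tb$.

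\begin{algorithm}[ht]
\caption{Guess a center and test it against decoys}\label{alg}
\begin{algorithmic}[1]
\STATE Set $m=\lceil 6d\log(136d^2H/\gamma)\rceil$, $\lambda=1/(16d+1)$, $Q=\Theta$, $E=\R^d$.
\FOR{each phase, starting in some round $s\le T$}
\STATE Set $E\leftarrow E\cap E_s$ and $K=Q\cap E$. If $K$ is empty, play arbitrarily from now on.
\STATE Let $\tb$ be a center of $K$, and call $\tb+K^\diamond$ the \emph{core}.
\STATE Play one greedy round and set $y=x_s$.
\FOR{each scale $\eps=1,\frac12,\frac14,\dots$ with $\eps\ge1/T$}
\STATE Set $n_z=0$ for all $z\in\cZ$. A target $z=(D,x)$ is \emph{active} as long as $n_z\le m$ and the set $S_z=Q\cap E\cap D\cap\{\theta:\theta\cdot(x-y)\ge\eps\}$ is nonempty.
\WHILE{some target is active}
\STATE For each active $z$, let $\theta_z^+$ be a center of $S_z$ and let $\theta_z^-=\tb-(\theta_z^+-\tb)/(16d)$.
\STATE Let $\nu$ give the split $(\theta_z^+,\theta_z^-,\lambda)$ weight proportional to $2^{-n_z}$.
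\STATE Play against the decoy $(\tb,\ \tb\cdot y+\lambda\eps,\ \nu)$.\label{line:test}
\STATE Increase $n_z$ by one for each of these $z$ with $\theta_z^+\notin C(a_t,b_t)$.
\ENDWHILE
\ENDFOR
\STATE Play greedy rounds until the phase ends.\label{line:greedy}
\ENDFOR
\end{algorithmic}
After every round $t$, set $Q\leftarrow Q\cap C(a_t,b_t)$. The phase ends immediately if $C(a_t,b_t)$ does not contain the core, if $\sum_{i=s}^t\|x_i\|^2_{G_s^{-1}}>\sigma^2$, or if $t=T$.
\end{algorithm}

Within a phase, the leader tries to rule out the parameters at which the greedy outcome $y$ is poor, starting with the largest gaps. These parameters do not form a convex set, and the responses may remove them only a few at a time. They are, however, covered by the convex sets $S_z$, and one center of each is enough to steer exploration.

Reflecting these centers through $\tb$ produces a decoy. Thus the leader either finds a cheap informative action, or holds a proof that every algorithm has large regret. Reflecting $\ts$ through $\tb$ lets us bound the true regret of a round by its cost at $\tb$. This comparison is multiplicative, which is why no $\sqrt T$ term appears.

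\subsection{Polynomial-time implementation}

\begin{theorem}\label{thm:eff}
For $L$-bit games with rational $\sigma$, Algorithm~\ref{alg} has a randomized implementation that runs in time polynomial in $T$ and the size of the game's description. On every such game it achieves
\[
\cR(T)\le\mathrm{poly}\big(d,L,\log(|\cA||\cB|H)\big)\cdot(\cR^*(T)+1).
\]
\end{theorem}

The description lists $\phi$ and $\psi$ explicitly. The running time is therefore polynomial in the number of actions, while the regret factor is only polylogarithmic in it. The implementation uses linear programming and sampling from polytopes.

\section{Beyond exact observations}\label{sec:noisy}

Now let $\cB$ be a subset of a Euclidean space, and suppose the leader sees $b_t$ plus independent Gaussian noise of variance $\sigma_b^2>0$ per coordinate. In this section $\cR^*(T)$ is the minimax regret under the stated feedback. Moderate noise can be removed by repetition.

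\begin{proposition}\label{prop:noisy}
Consider an $L$-bit game with a deterministic rule, in which distinct responses are at distance at least $\zeta$. Theorem~\ref{thm:eff} holds with an extra factor $1+\sigma_b^2/\zeta^2$ in the regret.
\end{proposition}

The next theorem shows that no efficient algorithm can lower the exponent of $\sigma_b$ in this factor. It also shows that there is no efficient general design when responses are hidden.

\begin{theorem}\label{thm:hard}
Fix $c,C>0$. Consider cooperative $L$-bit games with $\sigma=1$, in which $\cB$ consists of nine equally spaced points from $-1$ to $1$. Suppose responses are hidden, or are observed with $\sigma_b=10\sqrt T$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized leader running in time polynomial in $T$ and the description size guarantees
\[
\cR(T)\le\big(dL\log(|\cA|T)\big)^C\,T^{1-c}\,(\cR^*(T)+1).
\]
This holds under each of the tie-breaking rules.
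\end{theorem}

An observed response confines $\ts$ to a convex set. A reward alone only confines it to a union of convex sets, one for each response, and such unions can encode clauses.

\section{Conclusions}

For linear utilities over a convex parameter set, the price $\Price(T)$ determines how much an omniscient follower helps or hurts. One algorithm attains it up to polynomial factors, and does so efficiently on finite games. Without the responses, an efficient algorithm of this kind would imply $\mathsf{NP}=\mathsf{RP}$.

Several questions remain. We do not claim that the factor $d^2\kappa^2\log T$ is optimal. Our characterization does not cover nonlinear utilities or noisy observation of a continuum of responses. It would also be useful to know which implicitly described action sets, such as grids of mixed strategies, admit a polynomial-time implementation.

\begin{thebibliography}{99}\small

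\bibitem[Abbasi-Yadkori et~al.(2011)]{ayps}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Ananthakrishnan et~al.(2026)]{assist}
N.~Ananthakrishnan, M.~Bedaywi, M.~I. Jordan, S.~Russell, and N.~Haghtalab. Provably optimal learning algorithms for assistance games. arXiv:2607.08012, 2026.

\bibitem[Bacchiocchi et~al.(2025)]{bacchiocchi}
F.~Bacchiocchi, M.~Bollini, M.~Castiglioni, A.~Marchesi, and N.~Gatti. The sample complexity of Stackelberg games. \emph{AISTATS}, 2025.

\bibitem[Balcan et~al.(2025)]{balcan}
M.-F. Balcan, K.~Fragkia, and K.~Harris. Learning in structured Stackelberg games. arXiv:2504.09006, 2025.

\bibitem[Bertsimas and Vempala(2004)]{bv}
D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. \emph{Journal of the ACM}, 51(4), 2004.

\bibitem[Blum et~al.(2014)]{blum}
A.~Blum, N.~Haghtalab, and A.~D. Procaccia. Learning optimal commitment to overcome insecurity. \emph{NeurIPS}, 2014.

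\bibitem[Bollini et~al.(2026)]{bollini}
M.~Bollini, F.~Bacchiocchi, S.~Coutts, M.~Castiglioni, and A.~Marchesi. Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771, 2026.

\bibitem[Brukhim et~al.(2025)]{brukhim}
N.~Brukhim, A.~Pacchiano, M.~Dud\'ik, and R.~Schapire. On the hardness of bandit learning. \emph{COLT}, 2025.

\bibitem[Clarkson(1995)]{clarkson}
K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.

\bibitem[Dong et~al.(2021)]{dong}
K.~Dong, J.~Yang, and T.~Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. \emph{NeurIPS}, 2021.

\bibitem[Foster et~al.(2021)]{foster21}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

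\bibitem[Foster et~al.(2023)]{foster23}
D.~J. Foster, N.~Golowich, and Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. \emph{COLT}, 2023.

\bibitem[Graves and Lai(1997)]{graves}
T.~L. Graves and T.~L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM Journal on Control and Optimization}, 35(3), 1997.

\bibitem[Gr\"unbaum(1960)]{grunbaum}
B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10(4), 1960.

\bibitem[Haghtalab et~al.(2022)]{haghtalab}
N.~Haghtalab, T.~Lykouris, S.~Nietert, and A.~Wei. Learning in Stackelberg games with non-myopic agents. \emph{EC}, 2022.

\bibitem[Heged\"us(1995)]{hegedus}
T.~Heged\"us. Generalized teaching dimensions and the query complexity of learning. \emph{COLT}, 1995.

\bibitem[Hellerstein et~al.(1996)]{hellerstein}
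L.~Hellerstein, K.~Pillaipakkamnatt, V.~Raghavan, and D.~Wilkins. How many queries are needed to learn? \emph{Journal of the ACM}, 43(5), 1996.

\bibitem[Kannan et~al.(1995)]{kls95}
R.~Kannan, L.~Lov\'asz, and M.~Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete \& Computational Geometry}, 13, 1995.

\bibitem[Kannan et~al.(1997)]{kls97}
R.~Kannan, L.~Lov\'asz, and M.~Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. \emph{Random Structures \& Algorithms}, 11(1), 1997.

\bibitem[Kirschner et~al.(2020)]{kirschner}
J.~Kirschner, T.~Lattimore, and A.~Krause. Information directed sampling for linear partial monitoring. \emph{COLT}, 2020.

\bibitem[Lattimore(2022)]{lattimore}
T.~Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. \emph{COLT}, 2022.

\bibitem[Letchford et~al.(2009)]{letchford}
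J.~Letchford, V.~Conitzer, and K.~Munagala. Learning and approximating the optimal strategy to commit to. \emph{SAGT}, 2009.

\bibitem[Ogiwara and Watanabe(1991)]{ogiwara}
M.~Ogiwara and O.~Watanabe. On polynomial-time bounded truth-table reducibility of NP sets to sparse sets. \emph{SIAM Journal on Computing}, 20(3), 1991.

\bibitem[Peng et~al.(2019)]{peng}
B.~Peng, W.~Shen, P.~Tang, and S.~Zuo. Learning optimal strategies to commit to. \emph{AAAI}, 2019.

\bibitem[Russo and Van~Roy(2014)]{russo}
D.~Russo and B.~Van~Roy. Learning to optimize via information-directed sampling. \emph{NeurIPS}, 2014.

\bibitem[Valiant and Vazirani(1986)]{vv}
L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47, 1986.

\bibitem[Zhao et~al.(2023)]{zhao}
G.~Zhao, B.~Zhu, J.~Jiao, and M.~I. Jordan. Online learning in Stackelberg games with an omniscient follower. \emph{ICML}, 2023. arXiv:2301.11518.

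\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:form}}

A \emph{lexicographic halfspace} is a set $\{\theta:(l_1(\theta),\dots,l_j(\theta))\ge_{\rm lex}0\}$ with affine $l_i$. Its complement is again one, with list $(-l_1,\dots,-l_j,-1)$. In an $L$-bit game, each region is an intersection of such sets. The comparison of $b$ with $b'$ lists the difference in follower utility, then possibly the signed difference in leader reward, then possibly a constant $\pm1$.

\begin{lemma}\label{lem:closure}
Let $F$ be the intersection of a rational polytope with finitely many rational lexicographic halfspaces. In polynomial time one can decide whether $F$ is empty and, if not, describe $\overline F$. The description adds to the polytope only constraints $l\ge0$ or $l=0$, with $l$ taken from the lists.
\end{lemma}

\begin{proof}
Impose $l\ge0$ for the first entry $l$ of each list. This gives a polytope containing $F$. If it is empty, stop. If some first entry vanishes identically on it, record that equation, delete the entry from its list, and repeat. Exhausted lists are dropped. At termination every remaining first entry is positive on the relative interior of the polytope. This relative interior therefore lies in $F$, and the polytope equals $\overline F$. Each step is a linear program.
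\end{proof}

\subsection{Proof of Proposition~\ref{prop:prec}}

\begin{proof}
(i) Use the targets $(C(a,b),\phi(a,b))$. Let $F$ be $\Theta$ or a nonempty intersection of regions, of dimension $k$. By Lemma~\ref{lem:closure}, $\overline F$ is defined by inequalities with integer coefficients of size at most $h=2^{L+1}$. By Cramer's rule, each vertex has a common denominator at most $d!\,h^d$.

Let $p$ be the average of $k+1$ affinely independent vertices. An inequality that is not tight on all of $\overline F$ has slack at least $1/(d!\,h^d)$ at one of these vertices. It thus has slack at least $1/((d+1)!\,h^d)$ at $p$. Its normal has length at most $h\sqrt d$. So the relative ball around $p$ of radius $1/(2\sqrt d\,(d+1)!\,h^{d+1})$ lies in the relative interior of $\overline F$, and hence in $F$.

(ii) Every region contains $\frac\eta2\B^d$. Since the game is cooperative, $v(\theta)=\sup_{a,b}\theta\cdot\phi(a,b)$. Use the targets $(\Theta,x)$, with $x$ ranging over a maximal $\frac1{2T}$-separated subset of $\phi(\cA\times\cB)$. Such a subset has at most $(1+4T)^d$ points.
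\end{proof}

\section{Proofs in Section~\ref{sec:price}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Take a decoy whose price exceeds some $p\ge16$, and a leader with worst-case regret $R$. We show that $R\ge p/72$.

For each $a$, choose a response $\bar b(a)$ that is admissible under $\tb$ and whose ratio in \eqref{eq:price} exceeds $p$. Put $x_a=\phi(a,\bar b(a))$ and $J(a)=I(a,\bar b(a))+1/T$. Then
\begin{equation}\label{eq:costJ}
pJ(a)\le\ell-\tb\cdot x_a\le2,
\end{equation}
so $J(a)\le1/8$. Under every parameter, let the follower answer $\bar b(a)$ whenever this is admissible.

Run the leader under $\tb$. Let $\tau$ be the first time at which $\sum_{t\le\tau}J(a_t)\ge1/8$. Then $\tau\le T$, and this sum is at most $1/4$. Draw a split from $\nu$ independently of the run. Let $N$ be the number of rounds $t\le\tau$ that expose it, and put
\[
u_t=\sigma^{-1}(\theta^+-\theta^-)\cdot x_{a_t},\qquad U=\sum_{t\le\tau}u_t^2,\qquad M=\sum_{t\le\tau}u_tz_t.
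\]
By \eqref{eq:info}, $\E[N+U]\le1/4$. Given the split, $M$ is a stopped martingale, so $\E M^2=\E U\le1/4$. By Markov's inequality, the event
\[
\mathcal G=\{N+U<1,\ |M|\le1\}
\]
has probability at least $1/2$.

Fix the split. On histories with $N=0$, the responses up to time $\tau$ are the same under $\tb$, $\theta^+$ and $\theta^-$. On these histories, the likelihood ratio of $\theta^\pm$ to $\tb$ up to time $\tau$ is $\exp(\mu M-\mu^2U/2)$, with $\mu=1-\lambda$ or $\mu=-\lambda$. On $\mathcal G$ this is at least $e^{-3/2}$. Regret is nonnegative in every round. Averaging the regrets under $\theta^+$ and $\theta^-$ with weights $\lambda$ and $1-\lambda$, and then over $\nu$, gives
\[
R\ge e^{-3/2}\,\E\Big[\mathbf 1_{\mathcal G}\sum_{t\le\tau}\big(\lambda v(\theta^+)+(1-\lambda)v(\theta^-)-\tb\cdot x_{a_t}\big)\Big].
\]
By \eqref{eq:costJ}, the sum is always at least $p/8$. Hence $R\ge e^{-3/2}p/16\ge p/72$.
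\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We need three geometric facts. They allow the dimension to drop, which happens when the follower is indifferent between responses.

\begin{lemma}\label{lem:deep}
If a convex set $K'\subseteq K$ misses a deep point of $K$, it occupies at most $4/5$ of the volume of $K$. In particular, deep points belong to $K$.
\end{lemma}

\begin{proof}
The case $\dim K=0$ is trivial, so let $k=\dim K\ge1$. Let $p\notin K'$ be deep. There is a unit vector $u$, parallel to the affine hull of $K$, with $u\cdot\theta\le u\cdot p$ on $K'$. Let $w$ be the width of $K$ along $u$. Then $u\cdot p\le u\cdot\cen(K)+w/(8d)$.

By the theorem of \citet{grunbaum}, the halfspace $\{u\cdot\theta\ge u\cdot\cen(K)\}$ holds at least a fraction $1/e$ of the volume. Any section of $K$ orthogonal to $u$ has $(k-1)$-volume at most $k\vol(K)/w$, because $\overline K$ contains two cones over it with total height $w$. A slab of width $w/(8d)$ thus holds at most $1/8$ of the volume. So $K'$ misses a fraction at least $1/e-1/8>1/5$. For the last claim, take $K'=K$.
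\end{proof}

\begin{lemma}\label{lem:chain}
Let $\B^d\supseteq K_0\supseteq\dots\supseteq K_n$ be nonempty convex sets, each containing a relative ball of radius $\rho\le1$. If each $K_{i+1}$ misses a deep point of $K_i$, then $n\le6d\log(2d/\rho)$.
\end{lemma}

\begin{proof}
For $K$ of dimension $k$, let $\Phi(K)=k!\,\vol(K)/\rho^k$. Comparing with a cross-polytope and a cube gives $1\le\Phi(K_i)\le(2d/\rho)^d$. By Lemma~\ref{lem:deep}, a step that keeps the dimension multiplies $\Phi$ by at most $4/5$.

At most $d$ steps lower the dimension, and we claim that these do not increase $\Phi$. Let $F\subseteq K_i$ be convex, of dimension $j<\dim K_i$. The ball in $K_i$ has a point at distance at least $\rho$ from the affine hull of $F$. The cone over $F$ with this apex lies in $K_i$ and has volume at least $\rho\vol(F)/(j+1)$. Its potential is therefore at least $\Phi(F)$. Starting from $F=K_{i+1}$ and repeating until the dimension reaches $\dim K_i$ proves the claim. Hence $n\le d+d\log_{5/4}(2d/\rho)\le6d\log(2d/\rho)$.
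\end{proof}

\begin{lemma}\label{lem:ball}
Let $F\subseteq\B^d$ be convex and contain a relative ball of radius $\gamma$. Let $F'$ be a convex set containing $\theta_0+r\B^d$, where $\theta_0\in F$ and $0<r\le1$. Then $F\cap F'$ contains a relative ball of radius $\gamma r/2$.
\end{lemma}

\begin{proof}
It contains $\theta_0+\frac r2(F-\theta_0)$, which has the same affine hull as $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $W=\Price(T)+1$, $r=1/(34dH)$ and $\rho=\gamma r/2$. Then $m\ge6d\log(2d/\rho)$.

Theorem~2 of \citet{ayps} states that, with probability at least $1-1/T$,
\[
\|\hat\theta_t-\ts\|_{G_t}\le1+\sqrt{\log\det G_t+2\log T}\quad\text{for all }t.
\]
The right side is at most $\beta$, since $G_t\preceq H\cdot\mathrm{Id}$. The failure event adds at most $2$ to the regret, so we work on its complement. Since $\|x\|_{G_t^{-1}}\ge\|x\|/H$, at all times
\begin{equation}\label{eq:slack}
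\ts\in Q\qquad\text{and}\qquad\ts+H^{-1}\B^d\subseteq E.
\end{equation}

\emph{Step 1: there are $\bO(\kappa)$ phases.}
The sets $K$ of successive phases are nested. By \eqref{eq:slack} and Lemma~\ref{lem:ball}, each contains a relative ball of radius $\rho$. The core consists of deep points. By Lemma~\ref{lem:chain}, at most $m$ phases other than the last end because a region fails to contain the core. If a phase ends in round $t$ by the second condition, then
\[
\frac{\det G_{t+1}}{\det G_s}\ge1+\sigma^{-2}\sum_{i=s}^t\|x_i\|^2_{G_s^{-1}}>2.
\]
This happens at most $d\log_2H$ times.

The first and last rounds of all phases therefore cost $\bO(\kappa)$ in total. Call the other rounds \emph{interior}, and fix a phase that has one.

\emph{Step 2: the decoys are valid.}
While the phase runs, the core lies in $K$ and in every region observed during the phase. Applying this to its first round gives
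\begin{equation}\label{eq:y}
v(\theta)\ge\theta\cdot y\ \text{ on the core},\qquad v(\tb)-\tb\cdot y\le W/T.
\end{equation}
The second inequality holds because the trivial decoy has price at most $\Price(T)$.

Consider an active target $z$. We have $\theta_z^+\in S_z\subseteq K$, so $\theta_z^-$ is in the core. Also $\tb=\lambda\theta_z^++(1-\lambda)\theta_z^-$. Assumption~\ref{as}(b) gives $v(\theta_z^+)\ge\theta_z^+\cdot y+\eps$, and \eqref{eq:y} gives $v(\theta_z^-)\ge\theta_z^-\cdot y$. So each split has value at least $\tb\cdot y+\lambda\eps$, as required.

\emph{Step 3: a completed scale bounds the gap at two points.}
Define
\[
\theta'=\tb-\frac{\ts-\tb}{16d},\qquad
\theta^\dagger=\tb-\frac{\ts-\tb}{32d}=\frac\lambda2\ts+\Big(1-\frac\lambda2\Big)\theta'.
\]
Both points are in the core. By \eqref{eq:slack} and convexity, $\theta^\dagger+r\B^d\subseteq E$. We claim that if scale $\eps$ is completed while the phase is still running, then
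\begin{equation}\label{eq:gap}
v(\theta_0)-\theta_0\cdot y\le\eps+2/T\qquad\text{for }\theta_0\in\{\ts,\theta^\dagger\}.
\end{equation}

Suppose not. Then some target $z=(D,x)$ has $\theta_0\in D$ and $\theta_0\cdot(x-y)>\eps+1/T$. As $2r\le1/T$, the ball $\theta_0+r\B^d$ lies in $E\cap\{\theta:\theta\cdot(x-y)\ge\eps\}$. Moreover $\theta_0\in Q\cap D$ throughout the scale. By Lemma~\ref{lem:ball}, $S_z$ always contains a relative ball of radius $\rho$. Each time $n_z$ increases, the new $S_z$ misses a center of the old one. Lemma~\ref{lem:chain} then keeps $n_z\le m$. So $z$ stays active and the scale is never completed, a contradiction.

\emph{Step 4: the regret of an interior round $t$.}
In line~\ref{line:test}, let $\eps_t$ be the current scale and let $I_t=I(a_t,b_t)$ for the current decoy. In line~\ref{line:greedy}, let $\eps_t=1/T$ and $I_t=0$. In both cases $v(\theta)-\theta\cdot y\le4\eps_t$ at $\ts$ and at $\theta^\dagger$. This is trivial for $\eps_t=1$, and otherwise follows from \eqref{eq:gap} for the last completed scale. Hence the affine function
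\[
f(\theta)=4\eps_t+\theta\cdot(y-x_t)
\]
is at least $v(\theta)-\theta\cdot x_t$ at both points. Both points lie in $C(a_t,b_t)$, so $f$ is nonnegative at both. Put $\delta_t=\tb\cdot(y-x_t)$. Since $\tb=(\ts+32d\,\theta^\dagger)/(32d+1)$,
\begin{equation}\label{eq:reflect}
v(\ts)-\ts\cdot x_t\le f(\ts)\le33d\,f(\tb)=33d\,(4\eps_t+\delta_t).
\end{equation}

The response $b_t$ is admissible under $\tb$, so \eqref{eq:y} gives $\delta_t+W/T\ge0$. In line~\ref{line:test}, the choice of $a_t$ gives $\lambda\eps_t+\delta_t\le W(I_t+1/T)$. Therefore
\[
4\eps_t+\delta_t\le\frac4\lambda\Big(\lambda\eps_t+\delta_t+\frac WT\Big)\le68d\,W\Big(I_t+\frac2T\Big).
\]
In line~\ref{line:greedy} we have $\delta_t\le v(\tb)-\tb\cdot x_t\le W/T$, so the final bound holds there too. With \eqref{eq:reflect},
\begin{equation}\label{eq:round}
v(\ts)-\ts\cdot x_t\lesssim d^2\,W\,(I_t+1/T).
\end{equation}

\emph{Step 5: the information in a phase is $\bO(\kappa\log T)$.}
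Both ends of every split lie in $E_s$. The reward term of $I_t$ is thus at most $36\beta^2\sigma^{-2}\|x_t\|^2_{G_s^{-1}}$. By the stopping rule, these terms sum to at most $36\beta^2$ over the interior rounds.

Let $q_t$ be the response term of $I_t$. In an interior round the points $\theta_z^-$ lie in $C(a_t,b_t)$. So $q_t$ is the $\nu$-mass of the targets whose counters increase. Within one scale, let $\Psi$ be the sum of $2^{-n_z}$ over active targets. Inactive targets stay inactive, so round $t$ multiplies $\Psi$ by at most $1-q_t/2$. Initially $\Psi\le|\cZ|$, and before each round of the scale $\Psi\ge2^{-m}$. Hence $\sum q_t\le2\log|\cZ|+2m+1$ over the interior rounds of the scale. There are at most $1+\log_2T$ scales.

By Steps 1 and 5, the sum of $I_t$ over all interior rounds is $\bO(\kappa^2\log T)$. Summing \eqref{eq:round} completes the proof.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:single} and~\ref{prop:cert}}

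Both proofs use the following observation.

\begin{lemma}\label{lem:two}
Take a split of value at least $\ell$, and features $x^\pm$ with $v(\theta^\pm)\le\theta^\pm\cdot x^\pm$. Let $u=\max_\pm|(\theta^+-\theta^-)\cdot x^\pm|$. If both costs $\ell-\tb\cdot x^\pm$ are positive, then both are at most $2u$.
\end{lemma}

\begin{proof}
The costs are at most $(1-\lambda)\,\theta^-\cdot(x^--x^+)$ and $\lambda\,\theta^+\cdot(x^+-x^-)$. So the two inner products are positive. Their sum is $(\theta^+-\theta^-)\cdot(x^+-x^-)\le2u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Keeping only the heaviest split multiplies each denominator in \eqref{eq:price} by at most $N$. So it suffices to treat $N=1$. Suppose the price exceeds some $p\ge2$. Every action then has an admissible response with ratio above $p$. Such a response has $I<1$ and does not expose the split. For actions optimal under $\theta^+$ and $\theta^-$, these responses give features $x^\pm$ as in Lemma~\ref{lem:two}. The one attaining $u$ has ratio at most $2u/(u^2/\sigma^2+1/T)\le\sigma\sqrt T$. Hence $p\le\sigma\sqrt T$.
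\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Take a decoy and a set $S$ that certifies $\tb$. If an action of $S$ exposes $\nu$-mass at least $1/(2k)$, its ratio is at most $4k$. Otherwise more than half of the mass is exposed by no action of $S$.

Write $\xi=\theta^+-\theta^-$ and $\Sigma=\E_\nu\xi\xi^\top$, with pseudoinverse $\Sigma^+$. Since $\E_\nu\xi^\top\Sigma^+\xi\le d$, some unexposed split has $\xi^\top\Sigma^+\xi\le2d$. For this split, $(\xi\cdot x)^2\le2d\,x^\top\Sigma x$ for all $x$. The certificate supplies features $x^\pm$ as in Lemma~\ref{lem:two}, each of the form $\phi(a,b_{\tb}(a))$. Either one has cost at most $0$, or one has ratio at most $2u/(u^2/(2d\sigma^2)+1/T)\le\sigma\sqrt{2dT}$.
\end{proof}

\section{Proofs in Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:eff}}

\begin{proof}
Read each reward to accuracy $\sigma/T$. This moves $\hat\theta_t$ by at most $1$ in the norm $\|\cdot\|_{G_t}$, which we absorb by adding $1$ to $\beta$. Choose the widths $w_t(x)$ rational. Every set $K$ or $S_z$ is then an intersection of polynomially many lexicographic halfspaces of polynomial bit length. These constraints do not involve earlier centers, so bit lengths do not compound.

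Lemma~\ref{lem:closure} decides emptiness and computes closures. It also decides whether a region contains the core. For each constraint of the region, we test whether $\tb+(\theta-\theta')/(16d)$ violates it for some $(\theta,\theta')\in\overline K\times\overline K$. The value $v(\tb)$ and the best action against a decoy are found by enumerating $\cA\times\cB$.

Centers are computed by sampling, as in \citet{bv}. We use two facts. One can sample from a rational polytope, within its affine hull and to total variation error $\delta$, in time polynomial in its size and $1/\delta$ \citep{kls97}. A convex body $K$ with covariance $\Sigma$ contains $\cen(K)+\Sigma^{1/2}\B^d$ \citep{kls95}.

By the second fact, every point of the affine hull within distance $1/(8d)$ of the centroid, in the norm given by $\Sigma^{-1}$, is a center. The mean of $n$ uniform samples has expected squared distance at most $d/n$ in this norm. So polynomially many approximate samples give a center with failure probability at most $1/(T^2(|\cZ|+1))$. At most $T(|\cZ|+1)$ centers are needed, so failures add at most $2$ to the regret. The bound now follows from Proposition~\ref{prop:prec}(i) and Theorems~\ref{thm:lower} and~\ref{thm:upper}.
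\end{proof}

\section{Proofs in Section~\ref{sec:noisy}}

\subsection{Proof of Proposition~\ref{prop:noisy}}

\begin{proof}
Run the algorithm for horizon $T$, but repeat each of its actions $k=\lceil8\sigma_b^2\zeta^{-2}\log(|\cB|T^2)\rceil$ times, stopping at time $T$. Give it the first reward of each block, and the point of $\cB$ nearest to the block's average observation. A block is decoded wrongly with probability at most $|\cB|\exp(-k\zeta^2/(8\sigma_b^2))\le T^{-2}$. So the regret is at most $2$ plus $k$ times the bound of Theorem~\ref{thm:eff}. Finally, noise cannot decrease the minimax regret, because a leader who sees $b_t$ can simulate it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
By \citet{vv}, $\mathsf{NP}=\mathsf{RP}$ follows if a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula. Let $F$ be such a formula, with $n$ variables, at most $8n^3$ clauses, and solution $s\in\{\pm1\}^n$. We use the supposed leader to shorten a list $\Pi\subseteq\{\pm1\}^k$ of at most $T$ strings that contains $\pi^\star=(s_1,\dots,s_k)$.

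\emph{The game.}
The parameter is $u\in[-1,1]^n$. For a clause $j$, let $l_1,l_2,l_3\in\{\pm u_1,\dots,\pm u_n\}$ be the values of its literals. There are two kinds of leader action. After the follower's best response, their rewards are
\begin{align*}
\text{guess }\pi\in\Pi:&\qquad\max\Big\{0,\ \sum_{i\le k}\pi_iu_i-k+\tfrac12\Big\},\\
\text{probe }(j,i,\pm),\ i\le k:&\qquad\max\big\{|l_1|+|l_2|+|l_3|,\ -l_1-l_2-l_3\pm u_i\big\}-4.
\end{align*}
Each is a maximum of at most nine affine functions of $u$. We assign these to the nine responses, with repeats if needed. Let $n'\in[8n,16n]$ be a power of two. Set $\theta=(u,1)/n'$ and divide the coefficient vectors by $n'$. This is a cooperative game with $d=n+1$ and $L=\bO(\log n)$. Its rewards are those above times $\alpha=(n')^{-2}$.

\emph{Its minimax regret is small.}
Probes never have positive reward. If a guess $\pi$ has positive reward, then $\pi_iu_i>1/2$ for all $i\le k$, and $\pi$ is the unique optimal action. If no guess has positive reward, every guess is optimal.

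Let $D_{j,i}$ be the unscaled reward of $(j,i,+)$ minus that of $(j,i,-)$. It is zero or has the sign of $u_i$. It equals $u_i$ if no literal of clause $j$ is positive. Consider a leader that plays each probe $\bO(\alpha^{-2}\log(nT))$ times, and so estimates every $D_{j,i}$ within $1/8$ with probability $1-1/T$. Say that a clause \emph{passes} if its $k$ estimates all have absolute value at least $1/4$. If a clause passes, the leader commits to the string of their signs, or to any guess if that string is not in $\Pi$. Otherwise the leader commits to $\pi^\star$, which it finds by exhaustive search.

Suppose the estimates are accurate and a guess $\pi$ has positive reward. A passing clause yields $\pi$. If no clause passes, then every clause has a positive literal. The sign vector of $u$, with zeros rounded up, then satisfies $F$. It equals $s$, so $\pi=\pi^\star$. In all cases the leader commits to an optimal action, without using the responses. Thus $\cR^*(T)\le\mathrm{poly}(n)\log T$.

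\emph{Shortening the list.}
Take $T$ to be a power of four of order $n^{C'}$, with $C'$ large in terms of $c$ and $C$. For large $n$, the supposed leader has regret at most $\alpha T/100$.

At $u=s$, the unscaled rewards are $1/2$ for $\pi^\star$, $0$ for every other guess, and $-1$ for every probe. Each round without $\pi^\star$ costs at least $\alpha/2$. So with probability at least $0.92$, the leader plays $\pi^\star$ within the first $T/4$ rounds.

We simulate these rounds without knowing $s$. Give all guesses mean reward $0$ and all probes mean reward $-\alpha$. This is faithful until $\pi^\star$ is first played. In the noisy model, report pure noise in place of each response. By Pinsker's inequality, this changes the law of the run by at most $\sqrt{T/(4\sigma_b^2)}=1/20$ in total variation. So the simulation plays $\pi^\star$ with probability at least $0.87$.

Repeat the simulation $\bO(\log n)$ times, and keep the guesses played in more than half of the runs. At most $T/2$ strings remain, and with probability at least $1-1/(3n)$ they include $\pi^\star$.

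Start with $k=1$ and $\Pi=\{\pm1\}$. Alternately shorten the list and extend each string by one bit in both ways. The list never exceeds $T$ strings. With probability at least $2/3$ it contains $s$ when $k=n$, and we find $s$ by checking each string against $F$.
\end{proof}

\end{document}
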